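\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\ii}{\mathrm{i}}

\title{Finitely Many Moments of the Dirichlet-to-Neumann Operator\\
Determine No Interior Statistic of a Mat\'ern Conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent two-stage Bayesian method for Electrical Impedance Tomography (EIT)
replaces a log-Mat\'ern prior on the conductivity by a Gaussian measure with
the mean and covariance of the induced Dirichlet-to-Neumann (DtN) operator. We
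ask what this measure retains of the original prior. In the linearized problem
it retains the mean and covariance of the log-conductivity. We prove that in
the nonlinear problem it determines the expectation of no nonconstant function
of the conductivity on a compact interior set. This holds in every dimension
$d\ge2$, for every Mat\'ern smoothness, and when any finite number of moments
is matched. There is even a prior with the same moments under which, with
positive probability, the conductivity equals a prescribed phantom on a given
ball. Dually, no reconstruction map of bounded polynomial degree is consistent
in mean. The proofs rest on a Remez-type inequality for polynomials in the DtN
matrix, with a constant independent of the size of the matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

Electrical Impedance Tomography seeks the conductivity $\sigma$ of a body from
voltages and currents on its surface. The idealized data form the DtN operator
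$\Lambda_\sigma$ \cite{Cal}. The map $\sigma\mapsto\Lambda_\sigma$ is nonlinear.
It is injective for bounded measurable conductivities in the plane \cite{AP}
and for $C^1$ conductivities in higher dimensions \cite{HT}, but its inverse is
at best logarithmically stable on smoothness classes \cite{Man,AN}. Prior
information therefore has a large influence on any reconstruction.

In the Bayesian approach this information is a probability measure $\Pi$,
typically the law of the exponential of a Mat\'ern field. Exploring the
posterior requires many PDE solves. Abhishek, Arya and Gupta \cite{AAG},
building on \cite{KSV,CNS}, avoid this cost by working in two stages. They
compute the mean and covariance of $\Lambda_\sigma$ under $\Pi$, take the
Gaussian measure with these moments as a prior on operators, and update it in
closed form. Posterior draws are then passed to a deterministic reconstruction
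map. The prior $\Pi$ enters only through two moments of a boundary operator,
which raises the following question.
\begin{quote}
\emph{Which statistics of the Mat\'ern conductivity are determined by the
moment-matched prior? Would matching more moments determine more of them?}
\end{quote}
There are two reasons to expect that many are. The moments of all orders
determine $\Pi$ whenever the Calder\'on problem has a unique solution. Also, in
the linearized problem the first $n$ moments of the data determine the first
$n$ moments of $\log\sigma$, by Calder\'on's theorem on products of harmonic
gradients \cite{Cal}. Nevertheless, we show that for every finite $n$ no
interior statistic is determined.

The closest earlier result is due to C\^arstea \cite{Car}. He constructed
random Schr\"odinger potentials showing that finitely many moments of the DtN
map, in particular its mean and covariance, need not determine the mean
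potential. Such examples show that identification fails for some laws, and
leave open what happens at a given prior. Our result holds at every Mat\'ern
prior and for every interior statistic. In the positive direction, Barth,
Harrach, Hyv\"onen and Mustonen \cite{BHHM} recover the support of a random
anomaly from the mean boundary operator, under a contrast condition. Finotti
and Santacesaria \cite{FS} show that sets of Lipschitz stability are null for
certain Gaussian priors. That result, like \cite{Man}, concerns data that are
close, whereas the moments below agree exactly.

\paragraph{Contributions.} Fix any $n\ge1$ and any log-Mat\'ern prior $\Pi$.
\begin{enumerate}
\item \textbf{A Remez-type inequality.} The $L^1(\Pi)$ norm of a polynomial of
degree $n$ in the DtN matrix controls its values after an arbitrary change of
the conductivity in a ball. The constant does not depend on the number of
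matrix entries involved (Theorem~\ref{thm:remez}).
\item \textbf{Priors with the same moments.} While keeping the first $n$
moments of $\Lambda_\sigma$ fixed, one can give positive probability to any
phantom in a ball (Theorem~\ref{thm:phantom}). One can also move the
expectations of any finitely many linearly independent interior statistics in
any direction, using a density uniformly close to one
(Theorem~\ref{thm:features}).
\item \textbf{No polynomial second stage.} For every nonconstant interior
statistic, reconstruction maps of degree $n$ have a Bayes risk bounded away
from zero, uniformly in the noise level and the rank
(Corollary~\ref{cor:risk}).
\end{enumerate}
Section~\ref{sec:model} describes the model and the priors. The inequality is
proved in Section~\ref{sec:remez} and applied in Section~\ref{sec:conseq}.
Section~\ref{sec:concl} records what remains open.

\section{The imaging problem and its priors}\label{sec:model}

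\subsection{Electrical Impedance Tomography}
Let $D\subset\R^d$, $d\ge2$, be a smooth bounded domain, scaled to lie in a
unit ball, and let $D_0\Subset D$ be open and nonempty. A \emph{conductivity}
is a measurable function $\sigma$, bounded above and below by positive
constants, with $\sigma=1$ outside $D_0$. Let $(f_a)$ be a real orthonormal
basis of Laplace--Beltrami eigenfunctions on $\partial D$, and let
$u_a=u_a^\sigma$ solve $\nabla\cdot(\sigma\nabla u_a)=0$ with trace $f_a$. The
shifted DtN operator $\tilde\Lambda_\sigma=\Lambda_\sigma-\Lambda_1$ has the
symmetric matrix
\[
(L_\sigma)_{ab}=\langle\tilde\Lambda_\sigma f_a,f_b\rangle .
\]
Each entry is bounded uniformly in $\sigma$, by the Dirichlet principle applied
to extensions that vanish on $D_0$. We write $\Pn$ for the real polynomials of
degree at most $n$ in finitely many entries. When $F\in\Pn$ is given, matrices
are truncated to a finite block containing its variables. We abbreviate
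$F[\theta]=F(L_{e^\theta})$.

All pairings and dot products below are bilinear, and symmetry of operators
refers to these pairings. For a vector field $\phi\in L^2$, put
$\Gamma_\sigma\phi=\nabla w$, where $w\in H^1_0(D)$ solves
$\nabla\cdot(\sigma\nabla w)=\nabla\cdot\phi$. For a bounded symmetric operator
$T$ on $L^2(D;\C^d)$, put
\[
[T]_\sigma=\Bigl(\int_D (T\nabla u^\sigma_a)\cdot\nabla u^\sigma_b\Bigr)_{ab}.
\]
If $\sigma'=\sigma+V$, the weak formulations give
\begin{equation}\label{eq:T}
\nabla u_a^{\sigma'}=(I-\Gamma_{\sigma'}V)\nabla u_a^\sigma,\qquad
L_{\sigma'}=L_\sigma+[T_V]_\sigma,\qquad T_V=V-V\Gamma_{\sigma'}V .
\end{equation}
This remains true, with holomorphic dependence on $V$, for bounded complex
$\sigma'$ whose real part has a positive lower bound. For small $V$ we have the
Born series
\begin{equation}\label{eq:born}
T_V=V-V\Gamma_\sigma V+V\Gamma_\sigma V\Gamma_\sigma V-\cdots .
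\end{equation}

\subsection{The Mat\'ern prior and the moment-matched prior}
Let $X$ be a centered Mat\'ern field on $\R^d$, with any smoothness $\nu>0$ and
any positive length scale and variance. Let $\zeta\in C_c^\infty(D)$ be
nonnegative with $D_0=\{\zeta>0\}$. The prior $\Pi$ is the law of
$\sigma=e^\theta$, $\theta=\zeta X$, and we use the same letter for the law of
$\theta$. Since the Cameron--Martin space of $X$ is $H^{\nu+d/2}(\R^d)$, the
field $\theta$ and its Cameron--Martin space $\mathcal H$ have the following
properties. They are all that we use about this Gaussian field.
\begin{enumerate}
\item[(P1)] For some $\alpha\in(0,1)$, $\theta\in C^\alpha$ almost surely.
\item[(P2)] There is an integer $m_0$ such that, for each compact
$E\subset D_0$, smooth functions $h$ supported in $E$ satisfy
$\|h\|_{\mathcal H}\le C_E\|h\|_{C^{m_0}}$.
\item[(P3)] For each compact $E\subset D_0$, restrictions of functions in
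$C_c^\infty(D_0)$ are dense in the Cameron--Martin space of $\theta|_E$.
\end{enumerate}

The data in \cite{AN,AAG} are $Y=\tilde\Lambda_\sigma+\varepsilon\mathbb W$,
with $\mathbb W$ a white noise on a space $\mathbb H_r$ of Hilbert--Schmidt
operators. The moment-matched prior is $N(\bar\Lambda,\mathcal C)$, where
$\bar\Lambda$ and $\mathcal C$ are the mean and covariance of
$\tilde\Lambda_\sigma$ under $\Pi$. In practice it is estimated from samples
and truncated to finite rank. We say that a prior $\Pi'$ has \emph{the same
first $n$ moments} as $\Pi$ if
\[
\int F(L_\sigma)\,d\Pi'=\int F(L_\sigma)\,d\Pi\qquad\text{for all }F\in\Pn .
\]
For $n\ge2$, such a prior has the same $\bar\Lambda$ and $\mathcal C$. It then
gives the same two-stage posterior for all data, every rank and every
reconstruction map.

\section{A Remez-type inequality for the DtN matrix}\label{sec:remez}

Remez inequalities bound a polynomial on a large set by its size on a small
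one. Dimension-free versions are known for log-concave measures \cite{CW}. They
do not apply to the law of $L_\sigma$, and we shall use the structure of
multiple scattering instead.

\begin{theorem}\label{thm:remez}
Let $B\Subset D_0$ be a ball, $n\ge1$ and $\eta\in(0,1)$. There are an event
$A$ with $\Pi(A)\ge1-\eta$ and a constant $C$ such that
\[
\E\Bigl[\mathbf 1_A\sup_{\sigma'}|F(L_{\sigma'})|\Bigr]\le C\,\E|F(L_\sigma)|
\qquad\text{for all }F\in\Pn .
\]
The supremum is over all conductivities $\sigma'$ that equal $\sigma$ outside
$B$.
\end{theorem}

The difficulty is that nothing is known about the coefficients of $F$. We
introduce a local size $M_\sigma(r)$, and bound it by half of its value at a
slightly larger radius plus values of $F$ that the prior controls. Enlarging
the radius infinitely often removes the first term, as in the absorption
arguments of elliptic regularity theory. This succeeds only if the $j$th step
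costs $e^{o(j)}$, and Section~\ref{sec:flat} provides that bound.

\subsection{The local size of a polynomial}
Let $B_r\Subset D_0$ denote concentric balls, whose center we take as the
origin. For $F\in\Pn$ define
\[
M_\sigma(r)=M_\sigma(r;F)=\sup\bigl\{|F(L_\sigma+[T]_\sigma)|:\
T\text{ symmetric on }L^2(B_r;\C^d),\ \|T\|\le1\bigr\}.
\]
This is a finite seminorm in $F$, nondecreasing in $r$. The operators $T$ may
be nonlocal. Constants $C,c>0$ below may depend on $n$, $d$ and the upper and
lower bounds of the conductivities involved. They never depend on $F$.

\begin{lemma}\label{lem:size}
\begin{enumerate}
\item[(i)] On bounded sets of $T$, the map $T\mapsto F(L_\sigma+[T]_\sigma)$
and its derivatives are bounded by $CM_\sigma(r)$. In particular,
$F(L_{\sigma e^H})$ is holomorphic and bounded by $C_KM_\sigma(r)$ for
$H\in L^\infty(B_r;\C)$ with $|H|\le K$ and $|\operatorname{Im}H|\le1$.
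\item[(ii)] If $\sigma'=\sigma$ outside $B_r$, then
$M_{\sigma'}(r)\le CM_\sigma(r)$.
\item[(iii)] If $0<\delta\le\rho<r$, then
$M_\sigma(r)\le M_\sigma(r-\delta)+C(\delta/\rho)^cM_\sigma(r+\rho)$.
\item[(iv)] If $\sigma'=\sigma$ outside $B_r$ and $r'>r$, then
$|F(L_{\sigma'})|\le C'M_\sigma(r')$, where $C'$ may depend on $r$ and $r'$ but
not on $\sigma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A polynomial of degree $n$ on a complex Banach space that is bounded by $M$ on
the unit ball is bounded by $K^nM$ on the ball of radius $K\ge1$. Cauchy's
estimates and \eqref{eq:T} now give (i). Also by \eqref{eq:T},
$L_{\sigma'}+[T]_{\sigma'}=L_\sigma+[T_V+(I-V\Gamma_{\sigma'})T
(I-\Gamma_{\sigma'}V)]_\sigma$, and the operator on the right acts on
$L^2(B_r;\C^d)$. This gives (ii).

For (iii) we use Meyers' estimate \cite{Mey}. There is $p>2$, depending on $d$
and the ellipticity, such that the $L^p$ mean of the gradient of a solution $u$
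over a ball is at most $C$ times its $L^2$ mean over the doubled ball. Cover
$B_r\setminus B_{r-\delta}$ by balls of radius $\rho/2$ centered in it, whose
doubles have bounded overlap. H\"older's inequality gives
\[
\|\nabla u\|_{L^2(B_r\setminus B_{r-\delta})}
\le C(\delta/\rho)^c\|\nabla u\|_{L^2(B_{r+\rho})}.
\]
Let $P$ be the orthogonal projection of $L^2(B_{r+\rho};\C^d)$ onto the span of
the $\nabla u_a$. Split $T=T_1+T_2$ with
$T_1=\mathbf 1_{B_{r-\delta}}T\mathbf 1_{B_{r-\delta}}$. Then
$[T_2]_\sigma=[PT_2P]_\sigma$ and $\|PT_2P\|\le C(\delta/\rho)^c$, so (iii)
follows from (i).

For (iv), let $u$ be a real solution for $\sigma$ with trace $f$. We claim that
\[
|\langle(\Lambda_{\sigma'}-\Lambda_\sigma)f,f\rangle|
\le C'\|\nabla u\|^2_{L^2(B_{r'})}.
\]
For the upper bound, test the Dirichlet principle with $u-\chi(u-\bar u)$. Here
$\bar u$ is the mean of $u$ on $B_{r'}$, and $\chi\in C_c^\infty(B_{r'})$
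equals one on $B_r$. For the lower bound, write the solution for $\sigma'$ as
$u+w$ outside $B_r$, and extend $w$ into $B_r$ with
$\|\nabla w\|_{L^2(B_r)}\le C'\|\nabla w\|_{L^2(D\setminus B_r)}$. Since
$\int_D\sigma\nabla u\cdot\nabla w=0$,
\[
\langle\Lambda_{\sigma'}f,f\rangle\ge
\int_{D\setminus B_r}\sigma\bigl(|\nabla u|^2+|\nabla w|^2\bigr)
-2\int_{B_r}\sigma\nabla u\cdot\nabla w
\ge\langle\Lambda_\sigma f,f\rangle-C'\int_{B_r}|\nabla u|^2 .
\]
The claim says that $L_{\sigma'}=L_\sigma+[T]_\sigma$ for a symmetric $T$ on
$L^2(B_{r'};\C^d)$ with $\|T\|\le C'$. Now apply (i).
\end{proof}

\subsection{Recovering the polynomial in a homogeneous ball}\label{sec:flat}
In this subsection $\sigma=1$ on $B_R$. Put $q(z)=z\cdot z$, and call
$z\in\C^d$ \emph{null} if $q(z)=0$. The \emph{depth} of $z=m+\ii v$ is
$R-|m|-|v|$. A harmonic function $u$ on $B_R$ extends holomorphically to the
points of positive depth, and
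\begin{equation}\label{eq:ext}
|u(z)|\le C\delta^{-C}\|u\|_{L^2(B_R)}\qquad\text{at depth at least }\delta .
\end{equation}
This classical fact follows from Poisson's formula on the sphere
$|\omega|=R-\delta/2$, where
$\operatorname{Re}q(z-\omega)=|m-\omega|^2-|v|^2\ge\delta^2/4$.

Off the diagonal of $B_R\times B_R$, the kernel of $\Gamma_\sigma$ is
\begin{equation}\label{eq:kernel}
\Gamma(x,y)=\frac{N(x-y)}{|x-y|^{d+2}}+\Gamma^{\rm reg}(x,y),\qquad
N(z)=\frac{q(z)I-d\,zz^\top}{|S^{d-1}|}.
\end{equation}
The first term is the kernel of the projection onto gradients in $\R^d$. The
difference $\Gamma^{\rm reg}$ is a bounded symmetric operator on $L^2(B_R)$
with harmonic range. Its kernel is therefore harmonic in each variable, and
\eqref{eq:ext} bounds its extension by $C\delta^{-C}$ at depth at least
$\delta$.

Let $U(x)$ be the matrix with columns $\nabla u_a(x)$. For $\xi,\xi'\in\C^d$,
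let $[x,\xi;y,\xi']$ be the sum of $U(x)^\top\xi\,\xi'^\top U(y)$ and its
transpose. For $1\le j\le n$, the $j$th derivative of $F$ defines a tensor
\[
\beta_j(x_1,y_1,\dots,x_j,y_j)(\xi_1,\xi_1',\dots,\xi_j,\xi_j')
=F^{(j)}(L_\sigma)\bigl([x_1,\xi_1;y_1,\xi_1'],\dots,[x_j,\xi_j;y_j,\xi_j']\bigr),
\]
which is harmonic in each of its $2j$ points. We have
\begin{align}
|\beta_j|&\le C\delta^{-C}M_\sigma(R)
\quad\text{when all points have depth at least }\delta,\label{eq:up}\\
M_\sigma(R-2\delta)&\le|F(L_\sigma)|
+C\delta^{-C}\max_j\sup_{(B_{R-\delta})^{2j}}|\beta_j| .\label{eq:down}
\end{align}
Indeed, \eqref{eq:ext} represents $[x,\xi;y,\xi']$, for unit vectors, as
$[T]_\sigma$ with $\|T\|\le C\delta^{-C}$. This gives \eqref{eq:up}. For
\eqref{eq:down}, mollify $T$ on both sides with a radial kernel of radius
$\delta$. By the mean value property $[T]_\sigma$ is unchanged, and the new
operator has an integral kernel bounded by $C\delta^{-d}$. Taylor's formula for
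$F$ finishes the argument.

Fix $k=400n$, $\ell=(k+1)(kd+1)$, and a smooth nonnegative function $\varphi$
of integral one supported in the unit ball. For $\kappa\in(0,1)$, let
$\mathcal T(R,\kappa)$ consist of those functions
\[
h=\kappa^{kd+1}\sum_{y\in I}\varphi\Bigl(\frac{\,\cdot-y}{\kappa}\Bigr),
\qquad I\subset3\kappa\mathbb Z^d,\quad 0\le|I|\le k,
\]
that are supported in $B_R$. There are at most $C\kappa^{-kd}$ of them.

\begin{lemma}\label{lem:null}
Let $\sigma=1$ on $B_R$ and $M\ge M_\sigma(R)$. Suppose that
$|F(L_{\sigma e^h})|\le\kappa^\ell M$ for all $h\in\mathcal T(R,\kappa)$. Then,
for $0<\delta<R/2$,
\[
M_\sigma(R-2\delta)+\max_j\sup_{(B_{R-\delta})^{2j}}|\beta_j|
\le C\delta^{-C}\kappa^{c\,\delta^{1/20}}M .
\]
\end{lemma}

A mixed derivative of $F$ is a sum over scattering paths. We continue it to
complex configurations in which chosen points are joined by null vectors. There
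the singularity in \eqref{eq:kernel} selects the paths that follow these
vectors.

\begin{proof}
Normalize $M=1$ and put $\gamma=\delta^{1/40}$. Call a quantity
\emph{negligible} if it is bounded by $C\delta^{-C}\kappa^{c\gamma^2}$. By
\eqref{eq:down} it suffices to show that the $\beta_j$ are negligible. By
\eqref{eq:up} we may assume $\kappa\le c\delta$.

\emph{Step 1: real configurations.}
Let $x_1,\dots,x_p\in B_R$ be distinct, with $p\le k$. Define
\begin{align*}
W(x)&=\sum_{\{I_1,\dots,I_j\}}F^{(j)}(L_\sigma)(X_{I_1},\dots,X_{I_j}),\\
X_I&=(-1)^{|I|-1}\sum_{(i_1,\dots,i_{|I|})}U(x_{i_1})^\top
\Gamma(x_{i_1},x_{i_2})\cdots\Gamma(x_{i_{|I|-1}},x_{i_{|I|}})\,U(x_{i_{|I|}}).
\end{align*}
The first sum is over partitions of $\{1,\dots,p\}$ and the second over
orderings of $I$. Pairing each ordering with its reverse, we view $W$ as a sum
over covers of $\{1,\dots,p\}$ by disjoint paths. A cover with $j$ paths
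contributes $\beta_j$ at the ends of the paths, contracted with one factor
$\Gamma$ for each edge.

Put $s_{il}=|x_i-x_l|^{d+2}$ and $\widehat W=W\prod_{i<l}s_{il}$. In each term
of $\widehat W$, a pair $\{i,l\}$ contributes
\begin{equation}\label{eq:factors}
N(x_i-x_l)+s_{il}\Gamma^{\rm reg}(x_i,x_l)\ \text{ if it is an edge},
\qquad s_{il}\ \text{ otherwise}.
\end{equation}
Hence $\widehat W$ extends to $(B_{R-\delta/8})^p$ with Lipschitz constant
$C\delta^{-C}$.

Given real points $x_i$ of depth at least $\delta/4$, choose distinct
$y_i\in3\kappa\mathbb Z^d$ with $|y_i-x_i|\le C\kappa$. Put
$h_i=\varphi((\cdot-y_i)/\kappa)$ and
$\Phi(z)=F(L_{\sigma\exp(\sum z_ih_i)})$. By \eqref{eq:born} and the chain rule,
\[
\partial_1\cdots\partial_p\Phi(0)=\int W(x')\prod_ih_i(x_i')\,dx' .
\]
The function $\Phi$ is holomorphic and bounded by $C$ on a fixed polydisc. Its
mixed difference quotient with step $a=\kappa^{kd+1}$ therefore differs from
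this derivative by $O(a)$. By hypothesis the quotient is at most
$2^pa^{-p}\kappa^\ell\le Ca$. Since $W$ is real, the mean value theorem for
integrals gives a point $x'$ within $C\kappa$ of $x$ with
$|W(x')|\le Ca\kappa^{-pd}\le C\kappa$. Thus
\begin{equation}\label{eq:real}
|\widehat W(x)|\le C\delta^{-C}\kappa
\qquad\text{for real points of depth at least }\delta/4 .
\end{equation}

\emph{Step 2: complex configurations.}
By \eqref{eq:factors}, we may regard $\widehat W=\widehat W(x;s)$ as a
polynomial in independent variables $s_{il}$, with coefficients holomorphic in
$x$. The product of $\widehat W(x;(\pm s_{il}))$ over all choices of signs is a
polynomial in the $s_{il}^2$. Substituting $s_{il}^2=q(x_i-x_l)^{d+2}$ gives a
single-valued holomorphic function $\mathcal W(x)$. At depth at least
$\delta/4$ it is bounded by $C\delta^{-C}$, and at real points of that depth by
$C\delta^{-C}\kappa$, because of \eqref{eq:real}. Let
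\[
\Omega=\{m+\ii v:\ |m|+(1+\gamma)|v|\le R-\delta/4\},
\]
and take $x_i=m_i+\ii v_i\in\Omega$. The points $m_i+tv_i$ have depth at least
$\delta/4$ for $t=t_1+\ii t_2$ in the triangle $t_2\ge0$,
$|t_1|+t_2\le1+\gamma$. The harmonic function $(1+\gamma-t_2)^2-t_1^2$ vanishes
on the slanted sides, is at most $4$ on the base, and equals $\gamma^2$ at
$t=\ii$. So the base has harmonic measure at least $\gamma^2/4$ at $\ii$. By the
two-constants theorem, $\mathcal W$ is negligible on $\Omega^p$. The number of
its factors is bounded in terms of $n$. Hence, at each point of $\Omega^p$,
$\widehat W(x;s)$ is negligible for some choice of the square roots $s_{il}$.

\emph{Step 3: null chains.}
Let $x,y\in B_{R-\delta}$, and let $\xi,\xi'$ be null vectors of Hermitian
length one. We construct a chain of at most $400$ points from $x$ to $y$, with
repetitions allowed. Its increments are $\tau_i\xi_i$, where $\tau_i\in\C$ and
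the $\xi_i$ are unit null vectors, and it has three properties:
\begin{itemize}
\item the first direction is $\xi$ and the last is $\xi'$;
\item $|\xi_i\cdot\xi_{i+1}|\ge c$ for all $i$;
\item every point $m+\ii v$ satisfies $|m|+(1+\gamma)|v|\le R-\delta/2$.
\end{itemize}
Move radially from $x$ to the origin, multiplying the depth by $1/\gamma$ at
each step and shortening the last step if necessary. Since $R\le1$, at most
$40$ steps are needed. Between successive points $b,b'$, with $|b|>|b'|$,
insert $m+\ii v$, where
\[
m=\tfrac12(b+b'),\qquad v\perp b-b',\qquad|v|=\tfrac12|b-b'| .
\]
Both new increments are null. Moreover $|m|+|v|=|b|$ and
$\gamma|v|\le(R-|b|)/2$, which gives the third property. Continue from the
origin to $y$ by the reverse construction. Add increments with $\tau=0$ and
directions $\xi,\xi'$ at the two ends.

If two unit null vectors $e,e'$ satisfy $e\cdot e'=0$, then
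$\overline{e+\lambda e'}$ is null, and for suitable $\lambda$ it has nonzero
product with both. By compactness, inserting at most one further increment with
$\tau=0$ between any two neighbors gives the second property. There are at most
$323$ increments in all.

\emph{Step 4: isolating $\beta_j$.}
We argue by induction on $j$, for all $\delta$ simultaneously. Take $j$ chains
from Step 3, and regard all their points as one configuration. Keep the
directions fixed, and let the initial points and the $\tau_i$ be complex
parameters $w$, with original value $w_0$. For $|w-w_0|\le c\delta$, all points
lie in $\Omega$ and the ends of the chains have depth at least $3\delta/4$.

We have $s_{il}=0$ for neighbors in a chain. By \eqref{eq:factors}, a cover
contributes only if all these pairs are edges. Its paths are then obtained by
joining whole chains end to end. If a joining occurs, the term contains some
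$\beta_i$, $i<j$, evaluated at ends of chains. Such a term is negligible, by the
induction hypothesis with $\delta/2$ and by \eqref{eq:ext} on $B_{R-\delta/2}$.

The remaining cover consists of the $j$ chains themselves, and by Step 2 its
term is negligible. Since
$N(\tau\xi)=-d\,\tau^2\xi\xi^\top/|S^{d-1}|$ for null $\xi$, the squared
modulus of this term is at least $c\,|\beta(w)^2Q(w)|$, whatever the choice of
square roots. Here $\beta(w)$ is $\beta_j$ at the ends of the chains, applied
to their end directions, and
\[
Q(w)=\prod_{\text{increments}}\tau_i^4
\prod_{\{i,l\}\text{ not neighbors}}q(x_i-x_l)^{d+2}.
\]

It remains to divide by $Q$. Each factor $q(x_i-x_l)$ has a quadratic
coefficient in $w$ of modulus at least $c$. For points of different chains, take
the square of a coordinate of an initial point. For points of the same chain,
take the product of the parameters of two consecutive increments between them;
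its coefficient is twice the product of their directions. The degree of $Q$ and
the number of parameters are bounded. So there is a unit vector $e$ such that
$t\mapsto Q(w_0+te)$ has degree $\deg Q$ and leading coefficient of modulus at
least $c$.

We now use Malgrange's device \cite{Mal}. On the circle $|t|=\varrho=c\delta$,
replace each linear factor $t-t_i$ by $\varrho-\bar t_it/\varrho$, which has the
same modulus there. The maximum principle gives
\[
c\,\varrho^{\deg Q}|\beta(w_0)|^2\le\max_{|t|=\varrho}|(\beta^2Q)(w_0+te)| .
\]
Thus $\beta(w_0)$ is negligible. The ends were arbitrary points of
$B_{R-\delta}$, and null vectors span $\C^d$. This completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:remez}}
Write $B=B_r$. We find $A$ and $C$ such that $\|\theta\|_{C^\alpha}$ is bounded
on $A$, $\Pi(A)\ge1-\eta$, and
\begin{equation}\label{eq:main}
\E[\mathbf 1_AM_\sigma(r;F)]\le C\,\E|F(L_\sigma)|\qquad(F\in\Pn).
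\end{equation}
Applying this to a slightly larger ball and using Lemma~\ref{lem:size}(iv)
proves the theorem.

Choose radii $r_j\ge r$, for all large $j$, with $r_{j+1}-r_j=j^{-3/2}$ and
$B_{r_\infty}\Subset D_0$. Put
\[
\delta_j=j^{-2},\quad\kappa_j=e^{-j^{1/5}},\quad\mu_j=e^{-j^{1/4}},\quad
t_j=e^{-j^{1/3}},\quad p_j=\lceil j^{1/4}\rceil .
\]
Let $\chi_j\in C_c^\infty(B_{r_j})$ take values in $[0,1]$, equal one on
$B_{r_j-\delta_j}$, and satisfy $\|\chi_j\|_{C^{m_0}}\le C\delta_j^{-m_0}$. Let
$\theta_j$ be the mollification of $\theta$ at scale $\mu_j$. Let
$\mathcal S_j$ be the family of affine maps
\[
S\theta=\theta+l\,t_j\,(h-\chi_j\theta_j),\qquad
h\in\mathcal T(r_j-\delta_j,\kappa_j),\quad l=0,\dots,p_j-1 .
\]
It has $\exp(O(j^{1/5}))$ members. Put
$F_j^*(\theta)=\max_{S\in\mathcal S_j}|F[S\theta]|$.

\emph{Step 1: a deterministic recursion.}
We claim that for each $K$ there is $j_0$ such that, whenever
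$\|\theta\|_{C^\alpha}\le K$, $F\in\Pn$ and $j\ge j_0$,
\begin{equation}\label{eq:rec}
M_\sigma(r_j)\le\tfrac12M_\sigma(r_{j+1})+e^{j^{2/3}}F_j^*(\theta).
\end{equation}
Constants in this step depend on $K$. The conductivity
$\sigma_*=e^{(1-\chi_j)\theta}$ equals one on $B_{r_j-\delta_j}$ and equals
$\sigma$ outside $B_{r_j}$. Set
\[
M=C_1M_\sigma(r_{j+1})+e^{j^{2/3}}F_j^*(\theta),
\]
where $C_1\ge1$ is the constant of Lemma~\ref{lem:size}(ii). Then
$M\ge M_{\sigma_*}(r_{j+1})$.

Fix $h\in\mathcal T(r_j-\delta_j,\kappa_j)$ and put
$\Psi(z)=F[\theta+z(h-\chi_j\theta_j)]$. By Lemma~\ref{lem:size}(i), $\Psi$ is
holomorphic and bounded by $CM$ on a rectangle $|\operatorname{Re}z|\le2$,
$|\operatorname{Im}z|\le c_0<1$. Interpolate it at the $p_j$ nodes $lt_j$. On
$|z|\le c_0/4$, Lagrange's formula bounds the interpolant by
\[
p_jt_j^{-p_j}F_j^*(\theta)\le\exp\bigl(O(j^{7/12})-j^{2/3}\bigr)M .
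\]
Hermite's formula on the circle $|z|=c_0$ bounds the remainder by
$C2^{-p_j}M$. So $|\Psi|\le C2^{-p_j}M$ on $|z|\le c_0/4$, and the
two-constants theorem gives $|\Psi(1)|\le C2^{-cp_j}M$. Since
$\|\theta-\theta_j\|_\infty\le C\mu_j^\alpha$, Lemma~\ref{lem:size}(i) and
Cauchy's estimate yield
\[
|F(L_{\sigma_*e^h})|\le C\bigl(2^{-cp_j}+\mu_j^\alpha\bigr)M\le\kappa_j^\ell M
\]
for large $j$. Lemma~\ref{lem:null} therefore applies, and gives
$M_{\sigma_*}(r_j-3\delta_j)\le Cj^Ce^{-cj^{1/10}}M$. By parts (ii) and (iii)
of Lemma~\ref{lem:size},
\[
M_\sigma(r_j)\le CM_{\sigma_*}(r_j)
\le C\bigl(j^Ce^{-cj^{1/10}}+j^{-c}\bigr)M .
\]
For large $j$ the factor in front of $M$ is at most $1/(2C_1)$, which proves
\eqref{eq:rec}. As $M_\sigma(r_\infty)$ is finite, iteration gives
\begin{equation}\label{eq:sum}
M_\sigma(r)\le\sum_{j\ge j_0}2^{j_0-j}e^{j^{2/3}}F_j^*(\theta).
\end{equation}

\emph{Step 2: the maps $S$ nearly preserve the prior.}
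Put $\epsilon_j=\exp(-j^{1/3}/2)$. By (P2), for large $j$ each
$S\in\mathcal S_j$ has the form $S\theta=\theta+J\theta+h_0$, with $J$ linear,
$\|J\theta\|_{\mathcal H}\le\epsilon_j\|\theta\|_\infty$ and
$\|h_0\|_{\mathcal H}\le\epsilon_j$. The squared Hilbert--Schmidt norm of $J$
on $\mathcal H$ equals $\E\|J\theta\|_{\mathcal H}^2\le C\epsilon_j^2$. In
orthonormal coordinates for $\mathcal H$, the measures $\Pi$ and $S_\#\Pi$ are
$N(0,I)$ and $N(h_0,(I+J)(I+J)^\top)$. Their relative entropy is thus
$O(\epsilon_j^2)$. By Pinsker's inequality,
$\|S_\#\Pi-\Pi\|_{TV}\le C\epsilon_j$.

Let $Z_S$ be the positive set in a Hahn decomposition of $S_\#\Pi-2\Pi$. Then
\[
\Pi(S\theta\in Z_S)\le2(S_\#\Pi-\Pi)(Z_S)\le C\epsilon_j,\qquad
\E\bigl[\mathbf 1_{\{S\theta\notin Z_S\}}|F[S\theta]|\bigr]\le2\,\E|F[\theta]| .
\]
Let $A$ be the event that $\|\theta\|_{C^\alpha}\le K$ and $S\theta\notin Z_S$
for all $S\in\mathcal S_j$, $j\ge j_0$. We have
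$\sum_j|\mathcal S_j|\epsilon_j<\infty$. So by (P1), taking first $K$ and then
$j_0$ large makes $\Pi(A)\ge1-\eta$. Integrating \eqref{eq:sum} over $A$ gives
\eqref{eq:main} with
$C=2\sum_{j\ge j_0}2^{j_0-j}e^{j^{2/3}}|\mathcal S_j|<\infty$. \qed

\section{Consequences for the two-stage method}\label{sec:conseq}

We pass from polynomials to priors by the Hahn--Banach duality between moment
problems and approximation in $L^1$; see, for example, \cite{Dou}.

\subsection{Priors that contain a prescribed phantom}

\begin{theorem}\label{thm:phantom}
For every ball $B\Subset D_0$ and every $n$ there is $t_0>0$ with the following
property. Let $\mathsf Q$ be the law of any random conductivity on $B$, and let
$0<t\le t_0$. Then there is a prior
\[
\Pi'=(1-t\phi)\,\Pi+t\,\Pi_\dagger,\qquad|\phi|\le1/t_0,
\]
with the same first $n$ moments as $\Pi$, where $\Pi_\dagger$ is a probability
measure under which $\sigma|_B$ has law $\mathsf Q$.
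\end{theorem}

\begin{proof}
Take $A$ and $C$ from Theorem~\ref{thm:remez} with $\eta=1/2$, and put
$t_0=1/(2C)$. Draw $\sigma$ from $\Pi(\cdot\mid A)$ and replace its values on
$B$ by an independent draw from $\mathsf Q$. Let $\Pi_\dagger$ be the resulting
law. Then $|\int F\,d\Pi_\dagger|\le t_0^{-1}\|F\|_{L^1(\Pi)}$ on $\Pn$. By the
Hahn--Banach theorem there is $\phi$ with $|\phi|\le1/t_0$ and
$\int F\,d\Pi_\dagger=\int F\phi\,d\Pi$ for all $F\in\Pn$. Thus $\Pi'$ is
nonnegative and agrees with $\Pi$ on $\Pn$, which contains the constants.
\end{proof}

For example, $\mathsf Q$ may be concentrated on a discontinuous heart-and-lungs
phantom. The moment-matched prior therefore does not record whether the
conductivity is almost surely continuous. Alternatively, let $\mathsf Q$ be
concentrated on $e^{\psi/t}$, for any bounded function $\psi$. The mean of
$\log\sigma$ under $\Pi'$ is then $\psi+O(t)$, uniformly on $B$.

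\subsection{Interior statistics}
An \emph{interior statistic} is an element of $L^1(\Pi)$ that is a measurable
function of $\sigma|_E$ for some compact $E\subset D_0$. Examples are
$\sigma(x)$ and $\log\sigma(x)$ for $x\in D_0$, averages over a region
compactly contained in $D_0$, and the indicator that $\sigma$ exceeds a
threshold there.

\begin{theorem}\label{thm:features}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] \textbf{No polynomial approximation:} If an interior statistic $g$
is not almost surely constant, then
$c_n(g):=\inf_{F\in\Pn}\E|g-F(L_\sigma)|>0$.
\item[(ii)] \textbf{Free expectations:} Let $g_1,\dots,g_m$ be interior
statistics such that $1,g_1,\dots,g_m$ are linearly independent in $L^1(\Pi)$.
For all sufficiently small $t\in\R^m$ there is a prior $\Pi'$, with the same
first $n$ moments as $\Pi$, such that
\[
\Bigl\|\frac{d\Pi'}{d\Pi}-1\Bigr\|_\infty=O(|t|),\qquad
\int g_i\,d\Pi'=\int g_i\,d\Pi+t_i\quad(1\le i\le m).
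\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g$ be a function of $\theta|_E$, and suppose that $c_n(g)=0$. Choose
$F_l\in\Pn$ with $\sum_l\E|F_l[\theta]-g(\theta)|<\infty$. Call an open set
$O\subset D_0$ \emph{idle} if, for each $h\in C_c^\infty(O)$, we have
$g(\theta+h)=g(\theta)$ almost surely. By (P2) and the Cameron--Martin theorem,
these shifts preserve null sets. A partition of unity then shows that unions of
idle sets are idle. The set $D_0\setminus E$ is idle and meets every component
of $D_0$.

We show that a ball $B=B_r\Subset D_0$ containing an idle ball $B'$ is idle.
Fix $h_0\in C_c^\infty(B)$. Choose a countable additive group
$\mathcal D\subset C_c^\infty(B)$ that contains $h_0$ and uniformly dense
subsets of $C_c(B)$ and $C_c(B')$. Almost every $\theta$ has the following
properties, the first by \eqref{eq:main} with $\eta\to0$:
\begin{itemize}
\item $\sum_lM_\sigma(r;F_{l+1}-F_l)<\infty$;
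\item $F_l[\theta+h]\to g(\theta+h)$ for all $h\in\mathcal D$;
\item $g(\theta+h+h')=g(\theta+h)$ for all $h\in\mathcal D$ and
$h'\in\mathcal D\cap C_c^\infty(B')$.
\end{itemize}
Fix such a $\theta$. By Lemma~\ref{lem:size}(i), the limit
$G(h)=\lim_lF_l[\theta+h]$ exists uniformly on bounded subsets of
$L^\infty(B;\R)$. By \eqref{eq:T}, each $F_l[\theta+h]$ is continuous under
bounded almost everywhere convergence of $h$, and hence so is $G$. It follows
that
\[
G(h+h')=G(h)\qquad\text{for all }h\in L^\infty(B),\ h'\in L^\infty(B').
\]

Take $h_*=-\theta\mathbf 1_B$, so that $\sigma_*=e^{\theta+h_*}$ equals one on
$B$. Put $\widetilde F_l=F_l-G(h_*)$. By Lemma~\ref{lem:size}(ii), the numbers
$M_{\sigma_*}(r;\widetilde F_l)$ are bounded. Moreover,
$\widetilde F_l(L_{\sigma_*e^{h'}})\to0$ for each $h'\in L^\infty(B')$. Apply
Lemma~\ref{lem:null} on $B'$ with a fixed $\delta$, letting first $l\to\infty$
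and then $\kappa\to0$. The tensors $\beta_j$ of $\widetilde F_l$ at $\sigma_*$
tend to zero on a nonempty open subset of $B^{2j}$. They are harmonic on
$B^{2j}$, and locally bounded by \eqref{eq:up}. Hence they tend to zero locally
uniformly on $B^{2j}$.

By \eqref{eq:down}, $M_{\sigma_*}(r';\widetilde F_l)\to0$ for every $r'<r$. Thus
$G(h_*+h)=G(h_*)$ for all bounded $h$ with compact support in $B$, and by
continuity $G$ is constant. In particular $g(\theta+h_0)=g(\theta)$, so $B$ is
idle.

It follows that $D_0$ is idle. By (P3), $g$ is almost surely invariant under
each shift from a dense subspace of the Cameron--Martin space of $\theta|_E$.
The Gaussian zero--one law \cite[Section 2.5]{Bog} says that such a function is
almost surely constant. This proves (i).

(ii) By (i), no nontrivial linear combination of the $g_i$ lies in the
$L^1(\Pi)$ closure of $\Pn$. The Hahn--Banach theorem gives bounded functions
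$\phi_i$ that annihilate $\Pn$ and satisfy $\E[\phi_ig_l]=\delta_{il}$. Take
$\Pi'=(1+\sum_it_i\phi_i)\Pi$.
\end{proof}

\subsection{Polynomial reconstruction maps}
Many inexpensive reconstruction maps are polynomials in the data. Linearized
inversion and a single ensemble Kalman update \cite{ESS} have degree one. The
truncated inverse Born series \cite{AMS} and series reversion \cite{GH} have
any prescribed degree.

\begin{corollary}\label{cor:risk}
Let $\sigma\sim\Pi$, and let $g$ be a nonconstant interior statistic. Let
$\hat g$ be a polynomial of degree at most $n$ in finitely many coordinates of
$Y$, or in the coordinates of a draw from the finite-rank Gaussian posterior.
Its coefficients may be random, provided that they, the noise and the sampling
variables are jointly independent of $\sigma$. Then
\[
\E|\hat g-g|\ge c_n(g)>0
\]
for every noise level, every rank and every choice of coefficients.
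\end{corollary}

\begin{proof}
A posterior draw is an affine function of finitely many coordinates of $Y$ and
of independent Gaussian variables. Condition on all randomness other than
$\sigma$. Then $\hat g$ is a polynomial of degree at most $n$ in finitely many
quantities $\langle\tilde\Lambda_\sigma,\psi\rangle_{\mathbb H_r}$. By
\cite[Lemma 4]{AN}, the $J\times J$ truncation of $\tilde\Lambda_\sigma$ has
error at most $CJ^{-1}e^{2\|\theta\|_\infty}$ in $\mathbb H_r$. By Fernique's
theorem this tends to zero in every $L^p(\Pi)$, $p<\infty$. So $\hat g$ lies in
the $L^1(\Pi)$ closure of $\Pn$, and Theorem~\ref{thm:features}(i) applies.
\end{proof}

\begin{remark}[The degree must be bounded]
Suppose that $d=2$ or $\nu>1$. Then $L_\sigma$ determines $\sigma$ on a Borel
set of full prior probability \cite{AP,HT}. Its entries therefore generate the
Borel $\sigma$-field up to null sets. They are bounded, so $\bigcup_n\Pn$ is
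dense in $L^1(\Pi)$. Hence $c_n(g)$ is positive for every $n$ but tends to zero
as $n\to\infty$. The D-bar and Gauss--Newton maps used in \cite{AAG} are not
polynomials of bounded degree, so Corollary~\ref{cor:risk} does not apply to
them.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that finitely many moments of the DtN operator fix the
expectation of no nonconstant interior statistic of a log-Mat\'ern
conductivity, even among priors whose density is uniformly close to one. One
and the same two-stage posterior thus arises from priors with different means,
different variances and different sample regularity. The effect is absent from
the linearized problem, and it also rules out consistent reconstruction maps of
bounded degree.

Our results concern exact determination. The moments still impose inequalities
on the prior, such as those in \cite{BHHM}, and we have not estimated the
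constants $t_0$ and $c_n(g)$, which may be very small. The alternative priors
that we construct need not be log-Gaussian. Whether $\bar\Lambda$ and
$\mathcal C$ identify a prior within the log-Gaussian family remains open.

\end{document}
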